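# WHEN DOES PATCHING PAY? THE OPTIMAL INTEGRATION COST OF STOCHASTIC CONTINUOUS-TIME ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic continuous-time attention evolves every token along a linear-noise stochastic differential equation (LNSDE), so its cost is driven by calls to the drift network. RosFormer lowers this cost by replacing observations with a smaller number of patches. We ask how many drift calls the attention output really needs, and whether patching reduces that number. For every set of embeddings, temporal anchors and compactness weights, we determine the optimal error over Lipschitz drifts up to logarithmic factors. It is given by an explicit capacity-type functional of the tokens. For well-separated embeddings we determine the error up to constants, and show that sampling the law of the output is as hard as computing it pathwise. Accuracy $\varepsilon$ over $P$ separated, equally weighted patches costs $\Theta(\min\{P^{4/7}\varepsilon^{-6/7},\varepsilon^{-2}\})$ calls, whereas any number of raw scalar observations costs only $\widetilde O(\varepsilon^{-4/3})$. Forming separated patches therefore saves calls only up to $P\approx\varepsilon^{-5/6}$. Beyond that point it increases the optimal cost.

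## 1 INTRODUCTION

Continuous-time attention processes an irregular time series by starting a latent trajectory at each token and averaging the trajectories with softmax weights (Chen et al., 2023). RosFormer (Anonymous, 2027) drives these trajectories by an LNSDE (Oh et al., 2024). To keep the integration affordable, it compresses each window of observations into one token, with a temporal anchor and a compactness weight.

This efficiency argument counts trajectories. However, all trajectories follow one vector field, and the layer returns only their weighted average. It is thus natural to ask: *given the tokens, how many drift calls does the attention output require, and does patching lower that number?*

The question presents three difficulties. **First, calls can be shared.** Nearby tokens visit nearby states, so the answer depends on the geometry of the token set. **Second, the noise changes this geometry.** Identical embeddings with anchors $\Delta$ apart are separated by about $\sqrt\Delta$. **Third, the output is nonlinear in each trajectory.** Cheap approximations are biased, and averaging over tokens does not remove the bias.

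Our contributions are the following.

- We define the *patching radius* $\mathcal R_n$ of a token set and prove that the optimal error with $n$ calls is $\mathcal R_n/\sqrt n$, up to logarithms. Both bounds hold for each individual token set, with constants independent of the width.
- For separated embeddings and arbitrary compactness weights, we remove the logarithms. The lower bound then holds even for algorithms that only reproduce the law of the output.
- We locate the break-even point between patch-level and observation-level attention, for both ODE and LNSDE trajectories.

## 2 RELATED WORK

**Solvers for one trajectory.** For Lipschitz drifts, the Euler–Maruyama scheme used by RosFormer has strong order $1/2$, and the randomized Milstein scheme of Kruse & Wu (2019) has order $1$. Solving each of $P$ trajectories to accuracy $\varepsilon$ thus costs $O(P\varepsilon^{-2})$ or $O(P\varepsilon^{-1})$ calls. The optimal randomized order is $3/2$ for Lipschitz ODEs (Heinrich & Milla, 2008) and for underdamped Langevin dynamics (Cao et al., 2020). The order-one barrier of Clark & Cameron (1980) counts Brownian samples, which we do not charge for. Serov et al. (2026) reduce network calls in neural CDEs by smoothing the control path.

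**Averages and families of solutions.** Daun & Heinrich (2014) study ODEs indexed by a cube of parameters. The closest precedent for our formula is due to Creutzig et al. (2009), who relate randomized quadrature of Lipschitz functionals to quantization of the underlying measure. In their setting the integrand can be queried directly. Here the queried function also determines where the trajectories go, and the noise determines which tokens are close.

**Techniques.** We use the transformation of Doss (1977) and Sussmann (1978), control variates and bump-function lower bounds in the style of Bakhvalov (1959), randomized multilevel sums (Giles, 2008; Rhee & Glynn, 2015), and ball growing (Awerbuch, 1985). Our kernel is related to those in Falconer's (2020) capacity approach to box dimensions of random images.

## 3 PROPOSED METHOD

### 3.1 Problem Setup and Design Objectives

Token $p\in\{1,\dots,P\}$ has an anchor $a_p\in[0,1]$, an embedding $x_p\in\mathbb R^D$ with $|x_p|\le1$, and a compactness $\kappa_p>0$. Put $w_p=\kappa_p/\sum_q\kappa_q$. Its trajectory solves

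$$dz_p=f(t,z_p)\,dt+\sigma z_p\,dW_t,\qquad z_p(a_p)=(x_p,1,0,0,0).\tag{1}$$

Here $\sigma\ge0$, and one scalar Brownian motion $W$ drives all tokens, as written in Eq. (4) of RosFormer. The four padding coordinates are used only in the lower bounds. The drift is any function on $[0,3]\times\mathbb R^{D+4}$ with

$$|f(t,z)-f(t',z')|\le L(|t-t'|+|z-z'|),\qquad |f(t,0)|\le L.$$

Let $\bar z_p(t)$ and $\alpha_p(t)$ be the averages of $z_p$ and $z_p^\top Mz_p$ over $[a_p,t]$. For query times $t\in[2,3]$, the compactness-aware attention output is

$$A(t)=\frac{\sum_pw_pe^{\alpha_p(t)}V\bar z_p(t)}{\sum_pw_pe^{\alpha_p(t)}}.\tag{2}$$

The scaled query–key matrix $M$ and the value matrix $V$ have operator norm at most $1$.

An algorithm knows the tokens, $M$, $V$ and the path $W$. It may be randomized, and it evaluates $f$ at no more than $n$ adaptively chosen points. Let $e_n$ be the infimum of all $\varepsilon$ for which some algorithm achieves

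$$\mathbb P\Big(\sup_{t\in[2,3]}|\widehat A(t)-A(t)|>\varepsilon\Big)\le\tfrac14\qquad\text{for all }f,M,V.$$

Define $e_n^{\rm law}\le e_n$ by requiring only that *some coupling* of $\widehat A(3)$ and $A(3)$ puts them within $\varepsilon$ with probability at least $3/4$.

Throughout, $c,C>0$ depend only on $L>0$ and $\sigma$. We set $s=3/2$ if $\sigma>0$, and $s=1$ if $\sigma=0$.

### 3.2 Noise-Aware Grouping

Let $d(p,q)=\max\{|a_p-a_q|,|x_p-x_q|\}$, and define

$$\omega_h(\Delta)=\frac h{h+\sigma\sqrt\Delta},\qquad K_h(p,q)=\mathbf 1\{d(p,q)\le h\}\,\omega_h(|a_p-a_q|).$$

Up to constants, $\omega_h(\Delta)$ is the probability that the noise moves by at most $h$ in time $\Delta$. For a nonnegative vector $v$ indexed by tokens, write $|v|=\sum_pv_p$. For real $n\ge1$, the **patching radius** is

$$\mathcal R_n=\sup\Big\{h|v|:\ 0<h\le1,\ \ 0\le v\le w,\ \ n\,h^s\,v^\top K_hv\le|v|^2\Big\}.\tag{3}$$

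Informally, a pair $(h,v)$ is feasible when trajectories carrying the weight $v$ spread over at least $n$ space-time cells of size $h$.

An **$h$-group** is a set of tokens in which every pair satisfies $d(p,q)\le4h$ and $\sigma|W_{a_p}-W_{a_q}|\le h$. At each dyadic scale $h$, Lemma A.2 covers all but weight $2\mathcal R_n/h$ by about $nh^s$ groups. This step makes no drift calls.

### 3.3 Shared Trajectory Templates

Let $G(t)=\exp(\sigma W_t-\sigma^2t/2)$. By Itô's formula, $y_p=z_p/G$ solves the random ODE

$$\dot y_p=F(t,y_p),\qquad F(t,y)=f(t,G(t)y)/G(t).$$

Partition $[0,3]$ into *cells* according to the pair $(\lfloor t/h\rfloor,\lfloor\sigma W_t/h\rfloor)$. Let $t^*$ be a fixed representative of the cell containing $t$. For an $h$-group whose earliest token is $q$, the **template** $(\hat y,g)$ is

$$\hat y(t)=y_q(a_q)+\int_{a_q}^tg,\qquad g(t)=F\big(t^*,\ \hat y(\max\{a_q,h\lfloor t/h\rfloor\})\big).\tag{4}$$

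It costs at most one call per cell and serves the whole group.

### 3.4 Compactness-Aware Correction

To correct the template for token $p$ with $m$ further calls, divide $[a_p,3]$ into steps $[t_i,t_{i+1})$ of length $\ell=(3-a_p)/m$. Draw independent uniform times $\theta_i$ in these steps. Starting from $Y_0=y_p(a_p)$, set

$$u(t)=Y_i+\int_{t_i}^tg\quad\text{on step }i,\qquad Y_{i+1}=Y_i+\int_{t_i}^{t_{i+1}}g+\ell\big[F(\theta_i,u(\theta_i))-g(\theta_i)\big].\tag{5}$$

The function $U_p=e^{\alpha_p}(1,V\bar z_p)$ contains the contributions of token $p$ to the denominator and numerator of (2). Write $U_p[u]$ for the same expression with $Gu$ in place of $z_p$. Given approximations $U_p^{(-1)},\dots,U_p^{(J)}$ of increasing accuracy, we form

$$\widehat U_p=U_p^{(-1)}+\sum_{j=0}^J\frac{B_{pj}}{\pi_{pj}}\big(U_p^{(j)}-U_p^{(j-1)}\big),\tag{6}$$

where the $B_{pj}$ are independent Bernoulli variables with means $\pi_{pj}$. An approximation is computed only if it appears in a selected term. The output $\widehat A$ is the ratio of the components of $\sum_pw_p\widehat U_p$, with the denominator clipped from below. Appendix A specifies the parameters.

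## 4 THEORETICAL ANALYSIS

**Theorem 4.1 (Optimal Error for Every Token Set).** *For every token set and every integer $n\ge1$,*

$$\frac c{\log(2P)}\,\frac{\mathcal R_n}{\sqrt n}\ \le\ e_n\ \le\ C\log^6(2n)\,\frac{\mathcal R_n}{\sqrt n}.$$

*Proof.* See Appendices A.4 and B.2. □

For $n>0$, let $\tau_n$ be the unique solution $\tau$ of

$$\sum_pm_p=n,\qquad m_p=\min\big\{w_p/\tau,\ (w_p/\tau)^{s/(s+1)}\big\}.\tag{7}$$

Call the embeddings *separated* if $|x_p-x_q|\ge1/2$ for all $p\ne q$. Such embeddings exist in width $O(\log 2P)$.

**Theorem 4.2 (Separated Patches).** *Every token set satisfies $e_n\le C\tau_n\sqrt n$. If the embeddings are separated, then for all anchors, all weights and all integers $n\ge1$,*

$$c\,\tau_n\sqrt n\ \le\ e_n^{\rm law}\ \le\ e_n\ \le\ C\,\tau_n\sqrt n.$$

*Proof.* See Appendices A.5 and B.3. □

**Remark 4.3.** Up to constants, $m_p$ is the expected number of calls spent on patch $p$. For $\sigma>0$ and large $n$, it is proportional to $\kappa_p^{3/5}$, and the optimal error for separated embeddings has order $(\sum_pw_p^{3/5})^{5/3}\,n^{-7/6}$.

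**Remark 4.4.** The drifts in both lower bounds are dissipative, and $L$ may be arbitrarily small. Imposing dissipativity and RosFormer's stability condition $\sigma^2>2L$ therefore changes none of the LNSDE exponents.

## 5 COMPUTATIONAL EFFICIENCY ANALYSIS

### 5.1 Patches versus Observations

Without patching, a scalar observation $o_p\in[0,1]$ made at time $a_p$ has embedding $x_p=E(a_p,o_p)$. We assume that $E$ is Lipschitz, and let the constants in this section depend on $E$.

**Corollary 5.1.** *For any number $N$ of observation tokens,*

$$e_n\le C\log^6(2n)\;n^{-1/2}\min\big\{(N/n)^{1/s},\ n^{-1/(2s+1)}\big\}.$$

*Suppose also that the weights are equal, that the pairs $(a_p,o_p)$ are independent and uniform on $[0,1]^2$, and that $E$ guarantees $d(p,q)\ge c|o_p-o_q|$. Then for each $n$, with probability at least $0.9$ over the tokens, the reverse inequality holds with $c/\log(2N)$ in place of $C\log^6(2n)$.*

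*Proof.* See Appendix C. □

For equal weights, (7) gives $\tau_n\sqrt n=n^{-1/2}\min\{1,(P/n)^{1/s}\}$. Solving for $n$ yields Table 1.

Table 1: Optimal number of drift calls for accuracy $\varepsilon$. The first row is sharp up to constants, and the other rows up to logarithms.

| | ODE ($\sigma=0$) | LNSDE ($\sigma>0$) |
|---|---|---|
| $P$ separated patches | $\min\{P^{2/3}\varepsilon^{-2/3},\ \varepsilon^{-2}\}$ | $\min\{P^{4/7}\varepsilon^{-6/7},\ \varepsilon^{-2}\}$ |
| $N$ scalar observations | $\min\{N^{2/3}\varepsilon^{-2/3},\ \varepsilon^{-6/5}\}$ | $\min\{N^{4/7}\varepsilon^{-6/7},\ \varepsilon^{-4/3}\}$ |
| Break-even $P$, for large $N$ | $\varepsilon^{-4/5}$ | $\varepsilon^{-5/6}$ |

Counting trajectories suggests that patching saves a factor $N/P$. For the LNSDE below the break-even point, the true factor is $(\min\{N,\varepsilon^{-5/6}\}/P)^{4/7}$, up to logarithms. Above that point, separated patches are more expensive, by a factor that grows to $\varepsilon^{-2/3}$. The reason is that raw observations lie on a two-dimensional surface and can share templates, while separated patches cannot.

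### 5.2 Limitation

We count drift calls only. Grouping tokens and processing the Brownian path take additional time, and we report no experiments. The horizon is fixed, and independent noise for different tokens is not covered. The two layers in Table 1 compute different functions, so the comparison concerns cost and not forecasting quality. Finally, we do not determine the exact logarithmic factors in Theorem 4.1.

## 6 CONCLUSION

The number of drift calls needed by stochastic continuous-time attention is governed by the patching radius of its tokens. Shared templates with sampled corrections attain this cost for every token set, up to logarithms. A patch encoder lowers the optimal cost when it lowers this radius, and reducing the number of tokens does not guarantee that it does.

## APPENDIX

Section A proves the upper bounds, Section B the lower bounds, and Section C the corollary.

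## A UPPER BOUNDS

### A.1 Preliminaries

For $n,\lambda\ge1$,

$$\mathcal R_n\ge1/n,\qquad \mathcal R_{\lambda n}\ge\mathcal R_n/\lambda,\qquad \tau_{\lambda n}\ge\tau_n/\lambda^2.\tag{8}$$

The first inequality holds because $K_h\le1$ entrywise, so $(n^{-1/s},w)$ is feasible in (3). For the second, replace $h$ by $h/\lambda$ and note that $K_h$ increases with $h$. For the third, dividing $\tau$ by $\lambda^2$ multiplies every $m_p$ by at least $\lambda$. This last argument works for all $n>0$.

Fix a constant $R$ such that the event $\mathcal E=\{1/R\le G\le R\text{ on }[0,3]\}$ has probability at least $0.99$. The map $F$ is $L$-Lipschitz in $y$. On $\mathcal E$ it also satisfies $|F(t,y)|\le C(1+|y|)$ and

$$|F(t,y)-F(t',y)|\le C(1+|y|)\big(|t-t'|+\sigma|W_t-W_{t'}|\big).\tag{9}$$

Gronwall's inequality gives $|y_p|\le C$ on $\mathcal E$.

We write $\mathbb E'$ for expectation over the algorithm's randomness, with a path $W\in\mathcal E$ fixed. We will repeatedly use that the oscillation of $W$ over an interval of length $\Delta$ has $L^2$ norm at most $C\sqrt\Delta$. Let $\|\cdot\|$ denote the norm of the Hilbert space $H^1([2,3])$ of vector-valued functions. It dominates the supremum norm up to an absolute constant.

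**Lemma A.1 (Readout).** *On $\mathcal E$, we have $\|U_p\|\le C$. If $|u|\le C$, then $\|U_p[u]-U_p\|\le C\|u-y_p\|_{L^2[a_p,3]}$. Moreover,*

$$\sup_t|\widehat A(t)-A(t)|\le C\Big\|\sum_pw_p(\widehat U_p-U_p)\Big\|.$$

*Proof.* The running average $\bar\varphi$ of a function $\varphi$ has derivative $(\varphi-\bar\varphi)/(t-a_p)$, and $t-a_p\ge1$. Averaging is therefore bounded from $L^2$ to $H^1$, and from $L^\infty$ to $W^{1,\infty}$. On bounded sets, $z\mapsto z^\top Mz$ is Lipschitz, and $(\alpha,z)\mapsto e^\alpha(1,Vz)$ has bounded first and second derivatives, uniformly in $D$. The chain rule gives the first two claims.

The denominator of (2) is at least a constant $c_0$, and the numerator is bounded. Clipping the estimated denominator from below at $c_0$ does not increase its error. The last claim follows. □

### A.2 Construction of the Groups

Let $n\ge2$ and $J=\lceil\log_2n\rceil$.

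**Lemma A.2 (Grouping).** *For $h=2^{-i}$ with $0\le i\le J$, there is a family of $h$-groups that covers all tokens except a set of weight at most $2\mathcal R_n/h$. The number of groups has $L^2$ norm at most $CJ^2nh^s$. For $h=1$, all tokens are covered.*

*Proof.* For $h=1$, split the tokens according to $\lfloor\sigma W_{a_p}\rfloor$. Now let $h<1$ and $\theta=\mathcal R_n/(nh^{s+1})$.

**Step 1: The uncovered set.** Start from $v=0$ and visit each token once. At token $p$, raise $v_p$ for as long as $v_p<w_p$ and $(K_hv)_p<\theta$. The derivative of $v^\top K_hv$ in $v_p$ is $2(K_hv)_p$, so the final vector satisfies $v^\top K_hv\le2\theta|v|$.

If $|v|\ge2\mathcal R_n/h$, then $nh^sv^\top K_hv\le(2\mathcal R_n/h)|v|\le|v|^2$. The pair $(h,v)$ would be feasible in (3) with value at least $2\mathcal R_n$, which is impossible. Hence

$$|v|<2\mathcal R_n/h=2\theta nh^s.$$

We need not cover the tokens with $v_p=w_p$, since their total weight is at most $|v|$. Every other token has $(K_hv)_p\ge\theta$, because these quantities never decrease during the construction.

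**Step 2: A time scale for each token.** For $\Delta\in\{h^2,2h^2,4h^2,\dots,h\}$, let

$$\mathcal B_p(\Delta)=\{q:\ |x_q-x_p|\le h,\ |a_q-a_p|\le\Delta\}.$$

Considering the smallest listed $\Delta\ge|a_p-a_q|$ shows that

$$K_h(p,q)\le C\sum_\Delta\omega_h(\Delta)\,\mathbf 1\{q\in\mathcal B_p(\Delta)\}.$$

There are at most $J+1$ scales. Each token with $(K_hv)_p\ge\theta$ can thus be assigned a scale $\Delta$ for which $v(\mathcal B_p(\Delta))\ge c\theta/(J\omega_h(\Delta))$.

**Step 3: Covering.** Among the tokens assigned to $\Delta$, choose a maximal family of centers whose sets $\mathcal B_p(\Delta)$ are disjoint. The number of centers is at most

$$CJ\omega_h(\Delta)|v|/\theta\le CJnh^s\omega_h(\Delta).$$

The centers do not depend on $W$. By maximality, every token assigned to $\Delta$ lies within $2h$ in embedding and $2\Delta$ in anchor of some center.

Split the tokens around each center according to $\lfloor\sigma W_{a_p}/h\rfloor$. The parts are $h$-groups, and their number has $L^2$ norm at most $2+C\sigma\sqrt\Delta/h\le C/\omega_h(\Delta)$. Summing over centers and scales completes the proof. □

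### A.3 Templates and Corrections

**Lemma A.3 (Template).** *For $0<h\le1$, the number of cells has $L^2$ norm at most $Ch^{-s}$. On $\mathcal E$, every token $p$ of an $h$-group satisfies*

$$|\hat y-y_p|+|g-\dot y_p|\le Ch\qquad\text{on }[a_p,3].$$

*Proof.* There are $O(1/h)$ time blocks. A block on which $W$ has oscillation $\mathrm{osc}$ contains at most $2+\sigma\,\mathrm{osc}/h$ cells. The total therefore has $L^2$ norm at most $Ch^{-1}(1+\sigma h^{-1/2})\le Ch^{-s}$.

On $\mathcal E$, Gronwall's inequality gives $|\hat y|+|g|\le C$. By (9), $|g(t)-F(t,\hat y(t))|\le Ch$. The definition of a group gives $|y_p(a_p)-y_q(a_q)|\le Ch$, and hence $|y_p(a_p)-\hat y(a_p)|\le Ch$. A second application of Gronwall's inequality yields $|\hat y-y_p|\le Ch$. The bound on $g-\dot y_p$ follows because $F$ is Lipschitz in $y$. □

**Lemma A.4 (Correction).** *The path $u$ in (5) satisfies $\mathbb E'\|U_p[u]-U_p\|^2\le Ch^2/m$.*

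*Proof.* Let $r_i=Y_i-y_p(t_i)$. By Lemma A.3, on step $i$,

$$|u-y_p|\le|r_i|+Ch\ell,\qquad |F(t,u)-g|\le C(h+|r_i|).$$

Thus $|r_{i+1}|\le(1+C\ell)|r_i|+Ch\ell$. It follows that $|r_i|\le Ch$ for all $i$, and that $u$ is bounded.

Given $Y_i$, the variance of $r_{i+1}$ is at most $Ch^2\ell^2$. Its mean is

$$r_i+\int_{t_i}^{t_{i+1}}\big(F(t,u)-F(t,y_p)\big)\,dt,$$

which has norm at most $(1+L\ell)|r_i|+Ch\ell^2$. Consequently,

$$\mathbb E'|r_{i+1}|^2\le(1+C\ell)\,\mathbb E'|r_i|^2+Ch^2\ell^2.$$

Iterating gives $\mathbb E'|r_i|^2\le Ch^2\ell$. Hence $\mathbb E'|u(t)-y_p(t)|^2\le Ch^2/m$ for every $t$, and Lemma A.1 applies. □

### A.4 Upper Bound in Theorem 4.1

Given all the approximations, (6) has mean $U_p^{(J)}$. Independence of the Bernoulli variables gives

$$\mathbb E'\Big\|\sum_pw_p(\widehat U_p-U_p)\Big\|^2=\mathbb E'\Big\|\sum_pw_p(U_p^{(J)}-U_p)\Big\|^2+\sum_{p,j}w_p^2\Big(\frac1{\pi_{pj}}-1\Big)\mathbb E'\big\|U_p^{(j)}-U_p^{(j-1)}\big\|^2.\tag{10}$$

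**Step 1: Templates.** Compute the template of every group in Lemma A.2, at every scale. By Lemma A.3 and Cauchy–Schwarz, the expected cost is at most $CJ^3n$.

Let $h_p$ be the finest scale at which $p$ is covered, and let $\bar h=\sum_pw_ph_p$. A token with $h_p=h>2^{-J}$ is uncovered at scale $h/2$. For each such $h$, these tokens contribute at most $4\mathcal R_n$ to $\bar h$. Since $2^{-J}\le\mathcal R_n$ by (8), we obtain $\bar h\le(4J+1)\mathcal R_n$.

**Step 2: Corrections.** Give token $p$ a template at scale $h_p$. Let $U_p^{(-1)}=U_p[\hat y]$, and let $U_p^{(j)}=U_p[u]$ with $m=2^j$. Choose

$$n_p=nw_ph_p/\bar h,\qquad \pi_{pj}=\min\{1,n_p2^{-j}\}.$$

The corrections have expected cost at most $C\sum_{p,j}\pi_{pj}2^j\le CJn$.

Lemmas A.1, A.3 and A.4 give $\mathbb E'\|U_p^{(j)}-U_p\|^2\le Ch_p^22^{-j}$ for $j\ge-1$. By Minkowski's inequality, the first term on the right of (10) is at most $C\bar h^2/n$. Since $1/\pi_{pj}-1\le2^j/n_p$, the second is at most

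$$CJ\sum_pw_p^2h_p^2/n_p=CJ\bar h^2/n.$$

**Step 3: A fixed budget.** Abort the algorithm if its cost would exceed a large constant times $J^3n$. By Markov's inequality and Lemma A.1, with probability at least $3/4$ it finishes with error at most $CJ^{3/2}\mathcal R_n/\sqrt n$.

Given a budget $n'$, apply this with $n=n'/(C\log^3(2n'))$. By (8), the error is at most $C\log^6(2n')\mathcal R_{n'}/\sqrt{n'}$. If this choice gives $n<2$, then $n'$ is bounded and the zero output suffices. □

### A.5 Upper Bound in Theorem 4.2

Take $\tau=\tau_n$ and $m_p$ from (7), and now put $h_p=\min\{1,m_p^{-1/s}\}$. Then

$$w_ph_p=\tau m_p,\qquad h_p^s\le1/m_p.\tag{11}$$

Let $U_p^{(-1)}=0$. Compute $U_p^{(j)}$ from a template for the singleton $\{p\}$ at scale $2^{-j/s}$, corrected with $m=2^j$ calls. Its expected cost is at most $C2^j$, and its mean squared error is at most $C2^{-j(1+2/s)}$. Choose

$$\pi_{pj}=\begin{cases}\min\{1,(m_p2^{-j})^{3/2}\},&m_p\ge1,\\ m_p2^{-3j/2},&m_p<1.\end{cases}$$

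Since $1<3/2<1+2/s$, summing geometric series gives, uniformly in $J$,

$$\sum_j\pi_{pj}2^j\le Cm_p,\qquad \sum_j\Big(\frac1{\pi_{pj}}-1\Big)2^{-j(1+2/s)}\le\frac{Ch_p^2}{m_p}.$$

The expected cost is thus at most $Cn$. By (11), the second term on the right of (10) is at most $C\tau^2n$. Take $J$ large enough that the first term is at most $\tau^2n$. Markov's inequality, Lemma A.1 and (8) finish the proof as in Step 3 above. □

## B LOWER BOUNDS

### B.1 A Family of Hard Drifts

Write $z=(x,\zeta_1,\zeta_2,\zeta_3,\zeta_4)$. Let $\mu=L/4$ and $\chi(t)=(t-1)_+(2-t)_+$. Consider

$$f(t,z)=-\mu z+\mu\big(0,\ 0,\ \zeta_1,\ \chi(t),\ \Phi(t,z)\big),$$

where $\Phi$ is $1$-Lipschitz, bounded by $1$, and independent of $\zeta_4$. This drift is admissible. It is also dissipative, since $\langle f,z\rangle\le-\mu|z|^2/4+4\mu$.

Put $\Gamma(t)=e^{-\mu t}G(t)$. For $t\ge2$, the trajectory of token $p$ satisfies

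$$\zeta_1=\frac{\Gamma(t)}{\Gamma(a_p)},\qquad x=\zeta_1x_p,\qquad \zeta_2=\mu(t-a_p)\zeta_1,\qquad \zeta_3=\Gamma(t)\,\mu\!\int_1^2\frac\chi\Gamma.\tag{12}$$

On $\mathcal E$, both $\zeta_1$ and $\zeta_3$ lie in $[c,C]$, and $x$ and $\zeta_2$ are bounded. The map

$$\Lambda(t,z)=\big(t-\zeta_2/(\mu\zeta_1),\ x/\zeta_1\big)$$

recovers $(a_p,x_p)$ from the trajectory. In its definition, clip $\zeta_1$ from below and project $x$ and $\zeta_2$ onto balls of constant radius. This makes $\Lambda$ globally $C$-Lipschitz without changing its values along (12) on $\mathcal E$.

Suppose we are given disjoint token sets $S$, called *clusters*, and numbers $0<\gamma_S\le h_S\le1$. Assume that each $S$ has diameter at most $h_S$, and that $d(S,S')\ge\gamma_S+\gamma_{S'}$ for $S\ne S'$. Extend $d$ to all anchor–embedding pairs and set

$$\psi_S(t,z)=\big(\gamma_S-d(\Lambda(t,z),S)\big)_+.$$

At most one $\psi_S$ is nonzero at any point. For $k\in\mathbb Z^3$, let $\phi_k(r)=\prod_{i=1}^3(1-|r_i-k_i|)_+$. These functions sum to one on $\mathbb R^3$. Given coefficients $\xi_{S,k}\in[-1,1]$, define

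$$\Phi(t,z)=\eta\,(t-2)_+\sum_{S,k}\xi_{S,k}\,\psi_S(t,z)\,\phi_k\big((t,\zeta_1,\zeta_3)/h_S\big).$$

Because $\psi_S\le h_S$, the part belonging to each cluster is $C\eta$-Lipschitz. These parts are nonzero on disjoint sets, so a small constant $\eta$ makes $\Phi$ admissible. **Each drift call depends on at most eight coefficients**, whose indices are determined by the query point.

Take $M=0$, and let $V$ select $\zeta_4$. Solving the linear equation for $\zeta_4$ gives

$$A(3)=\sum_pw_p\int_2^3\rho_p(t)\sum_{S,k}\xi_{S,k}\psi_S\phi_k\,dt=:\sum_{S,k}\xi_{S,k}\,b_{S,k},$$

where the bumps are evaluated along $z_p$, and

$$\rho_p(t)=\frac{\mu\eta(t-2)}{3-a_p}\int_t^3\frac{\Gamma(t')}{\Gamma(t)}\,dt'.$$

The numbers $b_{S,k}\ge0$ depend on $W$ but not on $\xi$. For $0\le v\le w$, also define

$$b'_{S,k}=\gamma_S\sum_{p\in S}v_p\int_2^3\rho_p\,\phi_k\,dt,\qquad \Sigma=\sum_{S,k}b'_{S,k}.$$

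**Lemma B.1 (Spread).** *On $\mathcal E$, we have $b'\le b$ and $\Sigma\ge c\sum_S\gamma_Sv(S)$. Moreover,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{S,k}(b'_{S,k})^2\Big]\le C\sum_S\gamma_S^2h_S^s\sum_{p,q\in S}v_pv_qK_{h_S}(p,q).$$

*Proof.* On $\mathcal E$, $\psi_S=\gamma_S$ along the trajectory of each $p\in S$. Also $0\le\rho_p\le C$ and $\int\rho_p\ge c$. This gives the first two claims.

Fix $S$, write $h=h_S$, and expand the squares. We have $\sum_k\phi_k(r)\phi_k(r')\le\mathbf 1\{|r-r'|_\infty\le2\}$. Hence tokens $p,q$ at times $t,t'$ contribute only if their values of $(t,\zeta_1,\zeta_3)$ agree within $2h$ in each coordinate.

On $\mathcal E$, take logarithms in (12), first for $\zeta_3$ and then for $\zeta_1$. Since $|t-t'|\le2h$ and $|a_p-a_q|\le h$, such agreement forces

$$\sigma|W_t-W_{t'}|\le Ch\qquad\text{and}\qquad\sigma|W_{a_p}-W_{a_q}|\le Ch.$$

These two events are independent, as they concern increments in $[2,3]$ and $[0,1]$. Their probabilities are at most $C\omega_h(|t-t'|)$ and $CK_h(p,q)$. Integrating over $|t-t'|\le2h$ and using $\int_0^{2h}\omega_h\le Ch^s$ proves the last claim. □

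### B.2 Lower Bound in Theorem 4.1

Let $\lambda$ be a large integer constant. Choose a pair $(h,v)$ that is feasible for $\mathcal R_{\lambda n}$ and has $h|v|\ge\mathcal R_{\lambda n}/2$.

**Step 1: Clusters.** Put $i_0=\lceil\log_{5/4}(2P)\rceil$, $\gamma=h/(4i_0)$ and $\tilde v_p=v_p+|v|/P$. Pick a remaining token, and let $\mathcal N_i$ be the set of remaining tokens within distance $2\gamma i$ of it. Take the first $i\ge0$ with $\tilde v(\mathcal N_{i+1})\le\frac54\tilde v(\mathcal N_i)$. All these masses lie between $|v|/P$ and $2|v|$, so $i\le i_0$. Make $\mathcal N_i$ a cluster, delete $\mathcal N_{i+1}$, and repeat.

The clusters have diameter at most $h$ and mutual distance at least $2\gamma$. The tokens outside them have $v$-mass at most $\frac14\cdot2|v|$. Apply Lemma B.1 with $h_S=h$ and $\gamma_S=\gamma$. By feasibility,

$$\Sigma\ge c\gamma|v|\ \text{ on }\mathcal E,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\sum(b'_{S,k})^2\Big]\le\frac{C\gamma^2|v|^2}{\lambda n}.\tag{13}$$

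**Step 2: A random drift.** Assign each index $(S,k)$ independently and uniformly to one of $\lambda n$ buckets. All indices in bucket $i$ receive the same coefficient $\Xi_i$, where the $\Xi_i$ are independent and uniform on $[-1,1]$. Let $\beta_i$ and $\beta_i'$ be the sums of $b$ and $b'$ over bucket $i$. Then $A(3)=\sum_i\Xi_i\beta_i$.

Given $W$, the mean of $\sum_i(\beta_i')^2$ is at most $\sum(b'_{S,k})^2+\Sigma^2/(\lambda n)$. By (13) and Markov's inequality, we can fix $\lambda$ so that, with probability at least $0.98$,

$$\mathcal E\text{ holds}\qquad\text{and}\qquad\sum_i(\beta_i')^2\le\Sigma^2/(32n).$$

On this event, Cauchy–Schwarz shows that any $8n$ buckets carry $\beta'$-mass at most $\Sigma/2$. The remaining buckets then carry $\beta$-mass at least $\Sigma/2$, so their squared masses sum to at least $\Sigma^2/(4\lambda n)$.

**Step 3: The unseen coefficients.** Condition on $W$, the bucket assignment, the algorithm's seed, and the at most $8n$ coefficients $\Xi_i$ touched by its calls. The output is now fixed, while the other coefficients remain independent and uniform. On the event of Step 2, $A(3)$ therefore has a log-concave conditional density with standard deviation at least $\varsigma=c\gamma|v|/\sqrt n$.

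A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász & Vempala, 2007, Lemma 5.5). Hence the output is within $\varsigma/4$ of $A(3)$ with conditional probability at most $1/2$. Its overall success probability is at most $0.52$, so it is below $3/4$ for some fixed drift. By (8),

$$e_n\ge\frac\varsigma4\ge\frac{c\,\mathcal R_n}{\sqrt n\,\log(2P)}.\qquad\square$$

### B.3 Lower Bound in Theorem 4.2

Let $\tau=\tau_{\lambda n}$ for a large constant $\lambda$, and take the corresponding $m_p$ and $h_p$ from (7) and (11). Use singleton clusters with scales $h_p$, amplitudes $\gamma_p=h_p/4$, and $v=w$. Separation makes these clusters admissible and gives $b=b'$ on $\mathcal E$. By Lemma B.1 and (11),

$$\Sigma\ge c\tau\lambda n\ \text{ on }\mathcal E,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\sum b_{S,k}^2\Big]\le C\sum_pw_p^2h_p^{2+s}\le C\tau^2\lambda n.$$

Let $\delta=1/(10\sqrt n)$. Under the two priors $\mathbb P_\pm$, draw the coefficients as independent signs with mean $\pm\delta$. Given $W\in\mathcal E$, the output $A(3)$ has mean $\pm\delta\Sigma$ and variance at most $\sum b_{S,k}^2$. Chebyshev's inequality gives

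$$\mathbb P_\pm\big(\mathcal E,\ \pm A(3)<\delta\Sigma/2\big)\le\frac C{\delta^2\lambda n}\le0.04$$

once $\lambda$ is large. Using (8), we obtain $\mathbb P_\pm(\pm A(3)\ge\varepsilon_0)\ge0.95$ with $\varepsilon_0=c\,\tau_n\sqrt n$.

Suppose that an algorithm achieves an error below $\varepsilon_0$ in law for every drift. Applying its coupling for each drift and averaging gives

$$\mathbb P_\pm\big(\pm\widehat A(3)>0\big)\ge0.95-0.25=0.7.$$

Its two output laws are then at total variation distance at least $0.4$.

On the other hand, the algorithm sees at most $8n$ signs, and $W$ and its seed are independent of the signs. Each newly seen sign contributes relative entropy $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. By the chain rule and Pinsker's inequality, the total variation distance is at most $\sqrt{12n\delta^2}<0.35$. This contradiction proves $e_n^{\rm law}\ge\varepsilon_0$. □

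## C PROOF OF COROLLARY 5.1

**Upper bound.** Since $E$ is Lipschitz, the tokens split into at most $Ch^{-2}$ classes of diameter at most $h$. Within a class, $K_h\ge\omega_h(h)\ge ch^{s-1}$. Cauchy–Schwarz over the classes gives $v^\top K_hv\ge ch^{s+1}|v|^2$. The diagonal alone gives $v^\top K_hv\ge|v|^2/N$. Every feasible pair with $v\ne0$ therefore has $h\le Ch_*$, where

$$h_*=\min\big\{(N/n)^{1/s},\ n^{-1/(2s+1)}\big\}.$$

Thus $\mathcal R_n\le Ch_*$.

**Lower bound.** For independent uniform tokens and $p\ne q$,

$$\mathbb EK_h(p,q)\le Ch\int_0^h\omega_h(\Delta)\,d\Delta\le Ch^{s+1}.$$

Hence $\mathbb E[nh^sw^\top K_hw]\le nh^s/N+Cnh^{2s+1}$. For $h=ch_*$ with $c$ small, this is at most $0.1$. By Markov's inequality, $(h,w)$ is feasible with probability at least $0.9$, and then $\mathcal R_n\ge ch_*$.

Both claims now follow from Theorem 4.1. □
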